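\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{center}
{\Large \bf The Price of Limited Storage in Minimization of}

\vspace{5pt}

{\Large \bf Convex Functions with Inexact Subgradients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We consider minimization of a convex function of $n$ variables to accuracy $2^{-b}$ when
subgradients carry a relative error and a method may store only $M$ bits. We find the
number of subgradient calculations required, up to a logarithmic factor in the exponent.
It lies between $2^{\Omega(q)}$ and $(nb)^{O(q)}$, where $q=\min\{b/\log n,\, n\sqrt{b/M}\}$;
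the lower bound holds for randomized methods once $q$ exceeds a multiple of $\log n$.
In particular, a method that stores a bounded number of vectors, as conjugate subgradient
methods do, needs $2^{\Omega(\sqrt n)}$ iterations at high accuracy, and a nested
averaging method attains this exponent. For such storage, the best previous exponents were
$n^{1/8}$ from below, for the harder feasibility problem, and $n$ from above.
\end{abstract}

\section{Introduction} \label{sc:1}

We deal with the problem
\begin{equation} \label{eq:1.1}
 \min _{x \in \R^{n}} \rightarrow f(x),
\end{equation}
where the function $f:\R^n\to\R$ is convex and need not be differentiable. Its optimal
value is denoted by $f^*$, and a point $x$ with $f(x)-f^*\le\eps$ is called an
$\eps$-solution. All logarithms are binary, and $b=\log(1/\eps)$. A vector written
to the required accuracy thus occupies about $nb$ bits.

The known methods for (\ref{eq:1.1}) fall into two groups. Space dilation and cutting plane
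methods find an $\eps$-solution in a number of iterations polynomial in $n$ and $b$, but
they store an $n\times n$ matrix; see \cite{Sho85,NY83}. The subgradient method and the
conjugate subgradient methods of \cite{Lem75,Wol75} store only a few vectors, but the
estimate of the former is $O(\eps^{-2})$, and no better general one is known for the latter.
Konnov \cite{Kon19} argued that large dimension together with inexact data leaves only
the second group available in many applications. He proposed a non-monotone conjugate
subgradient method, which converged almost linearly on a test problem. This raises
the question of how fast a method can be under both of these restrictions.

There are three lines of earlier work. The first one concerns exact subgradients.
Woodworth and Srebro \cite{WS19} asked how the number of iterations depends on the storage,
and polynomial lower bounds were obtained in \cite{MSSV22,BZJ23a,CP23,MNS26}.
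The second one concerns the feasibility problem, where a method receives only
separating hyperplanes. Blanchard \cite{Bla24} showed that with $O(nb)$ bits the
estimate $\eps^{-2}$ is essentially optimal if $b=n^{o(1)}$. For high accuracy,
Yu and Blanchard \cite{YB26} proved the lower bound $(nb)^{\widetilde\Omega(n^{1/8})}$.
The third one consists in constructing methods. The recursive cutting plane method of
Blanchard, Zhang and Jaillet \cite{BZJ23b} uses $O(n^2b/p)$ bits and $(O(nb/p))^{p}$
iterations, which gives $(O(b))^n$ for linear storage. It also needs a repeated query to
receive the same answer.

In this paper we allow the subgradients to have a relative error, and we determine the
trade-off up to a logarithmic factor in the exponent. Let $T(M)$ be the least number of
subgradient calculations that suffices with $M$ bits. We prove that
\begin{equation} \label{eq:1.2}
 2^{\Omega(q^*)}\le T(M)\le (nb)^{O(q^*)}, \qquad
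 q^*=\min\left\{ \frac{b}{\log n},\ n\sqrt{\frac bM}\right\};
\end{equation}
the range of the parameters is given in Corollary \ref{cor:5.1}. For linear storage and
high accuracy, both exponents $n^{1/8}$ and $n$ are thereby replaced by $\sqrt n$.
More generally, storing $n^{1-\gamma}$ vectors then costs about $2^{n^{\gamma/2}}$
iterations. The lower bound also holds for the feasibility problem, where it improves
that of \cite{YB26} whenever $b$ is polynomial in $n$. The upper bound also holds for
exact subgradients. We claim no lower bound for exact subgradients.

Several ideas are taken from earlier work. Recursion over blocks of coordinates is
from \cite{BZJ23b}, and averaging subgradients along a non-monotone trajectory follows
\cite{Wol75,Kon19}. We use the determinant exchange procedure of \cite{AK04} and the
symmetric regions of \cite{Mac52}. Layered problems whose answers are renewed
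periodically were introduced in \cite{Bla24}, on the basis of the orthogonal vector
argument of \cite{MSSV22}. The exponent $\sqrt n$ comes from two further points.
In the method, a block is stored with only a fraction of the $b$ digits.
In the lower bound, all the layers compete for the same storage at one moment.

\section{Basic Preliminaries}\label{sc:2}

Throughout, $n\ge2$, $0<\eps\le 1/n$ and $0<\eta\le 1/2$. We write $B(x,r)$ for the closed
Euclidean ball and $e_l$ for the coordinate vectors. The symbol $\poly$ stands for a
quantity bounded by $(nb)^{O(1)}$. All implied constants are absolute. We make the
following assumptions.

\medskip
{\bf (A1)} {\em The function $f$ is convex and $1$-Lipschitz, $|f(0)|\le1$, and problem
(\ref{eq:1.1}) has a solution $x^*\in B(0,1)$.}

{\bf (A2)} {\em At a query point $x$, an oracle returns an affine function $\ell$ such that}
$$
 \ell\le f \ \mbox{ on } \R^n, \qquad f(x)-\ell(x)\le\eta\,(f(x)-f^*).
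$$
{\em The choice of $\ell$ may depend on the previous queries.}
\medskip

Thus the slope of $\ell$ is an $\eta(f(x)-f^*)$-subgradient, and its norm is at most $1$.
Such answers arise when $f$ is a maximum of affine functions and the maximum is found
approximately, possibly from a warm start.

Following \cite{WS19}, a {\em method with $M$ bits} has a state in $\{0,1\}^M$, whose initial
value is fixed. Each query is a function of the state, and the next state is a function of
the state and the answer. These functions are arbitrary and may depend on the iteration
number. The last query is the output. A randomized method draws the functions at random
in advance. A method {\em solves the problem} if it outputs an $\eps$-solution with
probability at least $1/2$ for each function and each oracle satisfying {\bf (A1)}--{\bf (A2)}.

We need four simple properties. The first one is standard.

\begin{lemma} \label{lm:2.1}
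The subgradient method solves the problem with $O(nb)$ bits and $O(\eps^{-2})$ oracle calls.
\end{lemma}
{\bf Proof.} By {\bf (A2)}, $f(x)-f^*\le 2(\ell(x)-\ell(x^*))$. Hence the usual estimate for
the averaged projected subgradient method on $B(0,1)$ holds with an additional factor $2$.
Rounding all coordinates to $O(b)$ digits does not affect it. \QED

For a convex body $D$ and $z\in{\rm int}\, D$, set $S(z)=(D-z)\cap(z-D)$.

\begin{lemma} \label{lm:2.2}
Let $N$ be the norm with unit ball $S(z)$. If $z+y\in D$, $0<\tau\le 1/(4n)$ and
$\tau N(y)\ge4$, then ${\rm vol}\,S(z+\tau y)\ge 2\,{\rm vol}\,S(z)$.
\end{lemma}
{\bf Proof.} By convexity, $z+(1-2\tau)S(z)+[0,2\tau]y\subseteq D$. Therefore
$S(z+\tau y)$ contains $(1-2\tau)S(z)+[-\tau,\tau]y$. This set contains five
translates of $(1-2\tau)S(z)$ with disjoint interiors, and $(1-2\tau)^n\ge1/2$. \QED

The {\em height} of a member of a sequence of vectors is its distance to the linear span of
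the preceding members.

\begin{lemma} \label{lm:2.3}
Let $G$ be a standard Gaussian matrix with $p$ rows, and let fixed vectors $x^1,\dots,x^s$ have
positive heights $d_1,\dots,d_s$. Then the probability that $\|Gx^i\|\le\zeta d_i$ for all $i$
is at most $\zeta^{ps}$.
\end{lemma}
{\bf Proof.} Given $Gx^1,\dots,Gx^{i-1}$, the coordinates of $Gx^i$ are independent Gaussian
variables with variance $d_i^2$. Each of them lies in $[-\zeta d_i,\zeta d_i]$ with probability
at most $\zeta$. \QED

\begin{lemma} \label{lm:2.4}
Let $u^i,\tilde u^i$, $i=1,\dots,r$, be unit vectors with $\|u^i-\tilde u^i\|\le\eta^2/64$.
If all the heights in $\{\tilde u^i\}$ are at least $\eta/2$, then $\{u^i\}$ has a subsequence
of length at least $r/2$ in which all the heights exceed $\eta^2/64$.
\end{lemma}
{\bf Proof.} Select the subsequence greedily and suppose that it is shorter than $r/2$.
Each $\tilde u^i$ is the sum of its projection onto the span of the subsequence and a remainder
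of norm at most $\eta^2/32$. Expand $\tilde u^1\wedge\dots\wedge\tilde u^r$ accordingly.
Every non-zero term contains at least $r/2$ remainders, so the norm of the product is at most
$2^r(\eta^2/32)^{r/2}<(\eta/2)^r$. But this norm is the product of the heights, a
contradiction. \QED

\section{The Averaging Procedure and Its Implementation} \label{sc:3}

In this section and the next one, we fix an integer $q$ such that
\begin{equation}\label{eq:3.1}
 1\le q\le\lceil\sqrt n\rceil, \qquad q\log(nb)\le b .
\end{equation}
Set $m=\lceil n/q\rceil$, $P=5q$, $\kappa=128n^2$, and let $H$ be the least power of two with
$H\ge\max\{(64n)^2,\eps^{-1/q}\}$. Then $\log H=O(b/q)$ and $(\poly\cdot H)^P=2^{O(b)}$.

Let $N$ be a norm such that
\begin{equation}\label{eq:3.2}
 \|y\|/28\le N(y)\le\|y\|/\eps .
\end{equation}
A {\em source of quality} $\theta\in(0,1]$ is a procedure which, given $y$, returns an affine
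function $\psi=\langle a,\cdot\rangle+a_0$ with
\begin{equation}\label{eq:3.3}
 |\langle a,v\rangle|\le N(v)\ \ \forall v,\qquad |a_0|\le1,\qquad \psi(y)\ge\theta(1+N(y)).
\end{equation}
We always have $1/\theta\le\poly$. Repeated calls may give different answers.

Take disjoint non-empty sets of coordinates $I_1,\dots,I_p$, $p\le P$. Let $E_j$ be the span of the
$e_l$ with $l\in I_1\cup\dots\cup I_j$, and let $N_j(y)=\min_{v\in E_j}N(y+v)$; in particular,
$N_0=N$. These sets form a {\em block system} if we are given linear maps
$W_j:\R^{|I_j|}\to{\rm span}\{e_l \mid l\in I_j\}$ such that
\begin{equation}\label{eq:3.4}
 \|\xi\|/\kappa\le N_{j-1}(W_j\xi)\le\|\xi\| \ \ \forall \xi,\qquad
 \|W_j\|\,N_{j-1}(e_l)\le H\ \ \forall l.
\end{equation}
From (\ref{eq:3.2}) we then have $\|W_j\|\le28$ and $\|W_j^{-1}\|\le\kappa/\eps$. The system is
{\em complete} if $E_p=\R^n$. The entries of our matrices $W_j$ will be integer multiples of
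$2^{-O(b)}/n$.

The next procedure finds a convex combination of answers of the source whose slope almost
vanishes on $E_j$. For $j=0$ it is the source itself. We take a power of two
$\delta\approx2^{-Cb}$, where $C$ is a sufficiently large constant.

\medskip
\noindent {\bf Procedure (AVG$_j$) at a point $y$.} To {\em probe} $\xi$ means to call
(AVG$_{j-1}$) at $y+W_j\xi$. If $\psi$ is its result, we set $\chi=\psi(y+W_j\,\cdot)$ and find
the value $\chi(\xi)$ and the slope $s$ of $\chi$ within $\delta$. The {\em estimate} of the probe
is the value found times $4/\theta$.

{\em Step 0:} Probe $\xi^0:=0$ and let $V$ be the estimate. Set $\alpha:=\theta^2/(200P)$.

{\em Step 1:} Set $h:=\alpha V/6$, $r:=20\kappa V/\theta$, $\gamma:=(h/r)^2$,
$K:=\lceil\gamma^{-1}\ln(1/\delta)\rceil$, $\zeta^0:=0$. For $k=0,\dots,K-1$, probe
$\xi^k:=\xi^0-\zeta^k$, which gives $\chi_k$ and $s^k$, and set
$$
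 \zeta^{k+1}:=(\zeta^k+hs^k)/(1-\gamma),
$$
rounded to multiples of $\delta$. ({\em a run})

{\em Step 2:} If this run was declared final, stop. The result is the combination of its $K$
inner results with the weights $\lambda_k=(1-\gamma)^k/\sum_{i<K}(1-\gamma)^i$.

{\em Step 3:} Let $V'$ be the least estimate in the run. If $V'\le V/2$, move $\xi^0$ to the
corresponding point and set $V:=V'$. Otherwise declare the next run final. Go to Step 1.
\medskip

Observe that the weight of each inner result is known before the inner call starts; it is zero
outside the final run. This is why the intermediate results need not be stored.

\begin{lemma} \label{lm:3.1}
Let $\|y\|\le H^2$. Then (AVG$_j$) calls the source $(nb)^{O(q)}$ times, at points of norm
$2^{O(b)}$. It finds its result $\psi=\langle a,\cdot\rangle+a_0$ within $\delta$ and uses $O(nb)$ bits
in addition to the block system and the source. Besides,

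(i) $|a_l|\le\poly\cdot\delta/\eps$ for $l\in I_1\cup\dots\cup I_j$;

(ii) $\psi(y)\ge\theta_j(1+N_j(y))$, where $\theta_j=\theta(1-j/(2P))\ge\theta/2$.
\end{lemma}
{\bf Proof.} We use induction on $j$. We show below that $1+\|y\|$ grows at most by a factor
$\poly\cdot H$ when passing to an inner call. So the induction is over arguments with
$1+\|y\|\le 2H^2(\poly\cdot H)^{P-j}=2^{O(b)}$, and these bounds do not depend on $\delta$.
We call a quantity {\em negligible} if it is at most $2^{O(b)}\delta$, with the constant independent of $C$.

By (\ref{eq:3.2}), the minimum defining $N_j(v)$ is attained at a vector of norm $O(\|v\|/\eps)$.
Hence (i) and (\ref{eq:3.3}) imply
\begin{equation}\label{eq:3.5}
 |\langle a,v\rangle|\le N_j(v)+\delta'\|v\|\quad\forall v, \qquad \delta' \mbox{ negligible}.
\end{equation}
Set $\varphi(\xi)=1+N_{j-1}(y+W_j\xi)$ and $\varphi^*=\min\varphi=1+N_j(y)\ge1$. By the induction
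hypothesis, (\ref{eq:3.4}) and (\ref{eq:3.5}),
\begin{equation}\label{eq:3.6}
 \|s^k\|\le2,\qquad \chi_k(\xi^k)\ge\theta_{j-1}\varphi(\xi^k),\qquad
 \chi_k(\xi)\le2\varphi(\xi)\ \mbox{ if } \|\xi\|\le2^{O(b)}.
\end{equation}
So the estimate of a probe at $\xi$ lies between $\varphi(\xi)$ and $12\varphi(\xi)/\theta$.
In particular, $\varphi(\xi^0)\le V$ at the start of each run.

Consider one run. Write $(1-\gamma)\zeta^{k+1}=\zeta^k+h\tilde s^k$, where
$\|\tilde s^k-s^k\|\le\poly\cdot\delta$. We claim that $\|\zeta^k\|\le r$ for all $k$. By (\ref{eq:3.4}),
$\varphi(\xi^k)\ge\|\zeta^k\|/\kappa-V$. Since
$\langle s^k,\zeta^k\rangle=\chi_k(\xi^0)-\chi_k(\xi^k)$, for $\|\zeta^k\|\le r$ we obtain
$\langle\tilde s^k,\zeta^k\rangle\le4V-\theta\|\zeta^k\|/(2\kappa)$ and
$$
 (1-\gamma)^2\|\zeta^{k+1}\|^2\le\|\zeta^k\|^2-h\theta\|\zeta^k\|/\kappa+8hV+9h^2 .
$$
The right-hand side is convex in $\|\zeta^k\|$. At both ends of $[0,r]$ it is at most
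$r^2-3hV\le(1-\gamma)^2r^2$, which proves the claim.

The number $V\ge1$ is at least halved whenever $\xi^0$ moves. Hence there are $O(b)$ runs, and all the
probed points satisfy $\|\xi\|\le\poly\cdot\varphi(0)$. The same bound holds for the minimizers of
$\varphi$. By (\ref{eq:3.4}), $\|W_j\|\varphi(0)\le28+H\|y\|_1$. This gives the growth factor stated
above. It also shows that there are $\poly$ inner calls, and so $(nb)^{O(q)}$ calls of the source.

Let $\bar\chi=\sum_{k<K}\lambda_k\chi_k$ for a run, and define $\lambda_K$ by the formula of Step 2.
We have $\lambda_kh\tilde s^k=\lambda_{k+1}\zeta^{k+1}-\lambda_k\zeta^k$ and $\lambda_K\le\delta$.
After summation we see that the slope of $\bar\chi$ has norm at most $\poly\cdot\delta$. This gives (i)
for $l\in I_j$. For the earlier blocks, (i) is preserved by convex combinations. Next, since
$\gamma r^2=h^2$,
$$
 2h\langle\tilde s^k,\zeta^k\rangle\ge(1-\gamma)\|\zeta^{k+1}\|^2-\|\zeta^k\|^2-10h^2 .
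$$
Multiplying by $\lambda_k$ and summing, we get $\sum_k\lambda_k\langle\tilde s^k,\zeta^k\rangle\ge-5h$.
Hence
\begin{equation}\label{eq:3.7}
 \bar\chi(\xi^0)\ge\sum_{k<K}\lambda_k\chi_k(\xi^k)-\alpha V .
\end{equation}
On the points considered, $\bar\chi$ is constant up to a negligible term, and it is at most
$2\varphi^*$ at a minimizer of $\varphi$. So (\ref{eq:3.7}) yields
$V'\le(4/\theta)(3\varphi^*+\alpha V)\le12\varphi^*/\theta+V/4$. Therefore $V\le48\varphi^*/\theta$ in
the final run, and there (\ref{eq:3.6}) and (\ref{eq:3.7}) give
$\bar\chi(\xi^0)\ge(\theta_{j-1}-\theta/(4P))\varphi^*$. As $\psi(y)=\bar\chi(0)$, we obtain (ii).

It remains to count the storage. At any moment one call is active at each level $i\le j$. It
keeps $\xi^0$, $\zeta^k$, the best point of the run and $O(1)$ scalars. The current argument of the source,
$y+\sum_iW_i\xi_{(i)}$, is determined by the points $\xi_{(i)}$ being probed. Level $i$ also keeps
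running sums for the value and the slope of its current probe. When the source answers, we add the
contribution of this answer to these sums, with the product of the current weights of the levels
below $i$. The result of the outermost call is accumulated in the same way. There are $2^{O(b)}$
terms, so $O(b)$ digits keep the total errors below $\delta$. Level $i$ thus needs $O(|I_i|b)$ bits,
and the total is $O(nb)$. \QED

We now construct a block system. Each block will either contain $m$ coordinates or account for a
factor $\sqrt H$ of the range in (\ref{eq:3.2}).

\begin{lemma} \label{lm:3.2}
Given a source of quality $1/6$ with $a_0=1$, one can find and store a complete block system with
$(nb)^{O(q)}$ calls of the source and $O(n^2b/q^2)$ bits.
\end{lemma}
{\bf Proof.} Suppose that $j-1$ blocks have been found and that the set $J$ of the remaining coordinates
is non-empty. We keep a power of two $\nu\ge\max_lN_{j-1}(e_l)$; initially $1/\eps\le\nu<2/\eps$.
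By (\ref{eq:3.2}), $\nu\ge1/28$. Set $\mu=\nu/H$ and $R(\omega)=N_{j-1}(\omega)/\mu$ for
$\omega\in\R^J$. Then $R(\omega)\le H\|\omega\|_1$.

A round starts with the identity matrix $U$ of order $|J|$. Each row of $U$ will be either a
coordinate vector or a {\em computed} row. A row is {\em eligible} if it is computed or if $U$ has
fewer than $m$ computed rows. We test an eligible row as follows. Let $\omega$ be the corresponding
column of $U^{-1}$. If $|\omega_l|\ge2$ for some $l$, replace the row by $e_l$. Otherwise round $\omega$
towards zero to multiples of $H^{-3}$, which gives $\bar\omega$, and call (AVG$_{j-1}$) at
$\bar\omega/\mu$. Let $a$ be the slope of the result, and let $g\in\R^J$ approximate the entries of
$a/\mu$ within $H^{-3}$ by multiples of $H^{-3}$. If $\langle g,\omega\rangle\ge2$, replace the row
by the computed row $g$. Otherwise the row {\em passes}. The round ends when all the eligible rows of
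the same matrix pass.

By (\ref{eq:3.5}), each vector $g$ obtained satisfies
\begin{equation}\label{eq:3.8}
 |\langle g,v\rangle|\le R(v)+2H^{-3}\|v\|_1\quad\forall v\in\R^J .
\end{equation}
So its entries are at most $2H$ in absolute value. There are never more than $m$ computed rows, hence
$|\det U|\le(2Hn)^m$. Each replacement at least doubles $|\det U|$, and the round ends after $\poly$ tests.
If a row passes, then $\langle a,\bar\omega/\mu\rangle\le3$, and Lemma \ref{lm:3.1}(ii) gives
$R(\bar\omega)\le47$.

At the end of the round, let $I_j$ consist of those $l\in J$ for which $e_l$ is not among the
coordinate rows. There are $|I_j|$ computed rows $g^i$, and their columns $\omega^i$ are supported on
$I_j$. Set $W_j\xi=\sum_i\xi_i\bar\omega^i/(64n\mu)$. Then $N_{j-1}(W_j\xi)\le\|\xi\|$ and
$\|W_j\|\le1/\mu$. Since $\xi_i=\langle g^i,\sum_l\xi_l\omega^l\rangle$, (\ref{eq:3.8}) gives
$$
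 \|\xi\|_\infty\le R\Big(\sum_l\xi_l\bar\omega^l\Big)+(n^2H^{-2}+4n^2H^{-3})\|\xi\|_\infty .
$$
Hence $N_{j-1}(W_j\xi)\ge\|\xi\|_\infty/(128n)$, and (\ref{eq:3.4}) holds. An empty block is not recorded.

If $|I_j|=m$, we keep $\nu$; this happens at most $q$ times. If $|I_j|<m$, all the rows have passed.
For $l\in J\setminus I_j$, the rounded column of the row $e_l$ lies in $e_l+E_j$. Thus
$N_j(e_l)\le47\mu$, and we replace $\nu$ by $64\mu\le\nu/\sqrt H$. This happens at most
$1+2\log(56/\eps)/\log H\le2q+2$ times. So the number of rounds is at most $3q+2\le P$.

Apart from one scale factor per block, the matrices $W_j$ and the computed rows have $O(nm)$ entries in
total, each of $O(\log H)$ bits. This is $O(n^2b/q^2)$, which also covers the remaining $O(nb)$ bits. \QED

\section{The Basic Method and Its Convergence} \label{sc:4}

We replace $f$ by $\max\{f,\|\cdot\|-3\}$. At each query we take either the answer of the oracle or a
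tangent of $\|\cdot\|-3$, whichever is larger there. This preserves $f^*$, $x^*$, {\bf (A1)} and
{\bf (A2)}.

The method keeps a point $u$ and numbers $\beta$, $\Delta$ with
\begin{equation}\label{eq:4.1}
 \beta\le f^*\le f(u)\le\beta+\Delta,\qquad \Delta\le3 .
\end{equation}
Set $F=(f-\beta)/\Delta\ge0$, and rescale each answer $\ell$ to $L=(\ell-\beta)/\Delta$. Then $L\le F$, and
$L(x)\ge F(x)/2$ at the query point. We call a query $x$ {\em high} if $L(x)>4$, and {\em low}
otherwise. A low query belongs to the set $D=\{F\le8\}\subseteq B(0,28)$.

The method also keeps a center $z$ with $F(z)\le2$. Let $N$ be the norm with unit ball $S(z)$. It
satisfies (\ref{eq:3.2}) if $\Delta\ge\eps$. With an answer $L$ we associate the vector
$a=\nabla L/(8-L(z))$. Since $L\le8$ on $z+S(z)$, we have $|\langle a,v\rangle|\le N(v)$ for all $v$.
If $L$ is the answer at a high query $z+y$, then
\begin{equation}\label{eq:4.2}
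 \langle a,y\rangle\ge\frac{4-L(z)}{8-L(z)}\ge\frac13 .
\end{equation}
Let $\tau$ be the largest power of two not exceeding $1/(8n(b+5))$, and set $\rho=32/\tau$. We use two
sources.

\medskip
{\bf Source A.} Given $y$, query $z\pm y/\sigma$ for $\sigma=1,2,4,\dots$ until both points are low.
If $\sigma=1$, return $\psi\equiv1$. Otherwise take $a$ from a high query of the preceding pair, with the
sign for which $\langle a,y\rangle>0$, and return $\psi=\langle a,\cdot\rangle+1$.
\medskip

In the second case $\langle a,y\rangle\ge\sigma/6$ by (\ref{eq:4.2}). Therefore
\begin{equation}\label{eq:4.3}
 N(y)\le\sigma\le\max\{1,6N(y)\},
\end{equation}
and Source A has quality $1/6$. It makes $O(b)$ oracle calls if $\|y\|\le2^{O(b)}$.

\medskip
{\bf Source B.} Given $y$, find $\sigma$ as above, set $y'=\min\{1,\rho/\sigma\}\,y$, and query $z+y'$.
If $L(z+y')\le1/4$, report a {\em better point}. Otherwise, if $\sigma>\rho$ and the query is low, report a
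{\em far point}. In the remaining cases return
\begin{equation}\label{eq:4.4}
 \psi(v)=\frac{L(z+v)-L(z)/32-1/8}{8-L(z)} .
\end{equation}
\medskip

Until it makes a report, Source B has quality $1/(192\rho)$. Indeed, $\psi$ has the slope $a$, and
$|\psi(0)|\le1$ since $L(z)\le2$. From $L(z+y')>1/4$ we get
$$
 \psi(y')\ge\frac1{32}\cdot\frac{4-L(z)}{8-L(z)}\ge\frac1{96}.
$$
If $\sigma\le\rho$, then $y=y'$ and $1+N(y)\le2\rho$. If $\sigma>\rho$, the query is high, so (\ref{eq:4.2})
gives $\psi(y)=\psi(y')+(\sigma/\rho-1)\langle a,y'\rangle\ge\sigma/(96\rho)$, whereas $1+N(y)\le2\sigma$.

We can now describe the nested averaging method.

\medskip
\noindent {\bf Method (NAM).}

{\em Step 0:} Set $u:=0$, $\beta:=-2$, $\Delta:=3$.

{\em Step 1:} If $\Delta\le\eps$, output $u$. Otherwise set $z:=u$.

{\em Step 2:} Find a complete block system $I_1,\dots,I_p$ by Lemma \ref{lm:3.2} with Source A. Then run
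(AVG$_p$) at $y=0$ with Source B, and interrupt it at the first report.

{\em Step 3:} If a far point was reported, set $z:=z+\tau y'$ and go to Step 2. ({\em centering step})

{\em Step 4:} If a better point was reported, set $u:=z+y'$, $\Delta:=\Delta/2$ and go to Step 1.
({\em descent step})

{\em Step 5:} Set $\beta:=\beta+\Delta/8$, $\Delta:=7\Delta/8$ and go to Step 1. ({\em lower bound step})

\begin{theorem} \label{thm:4.1}
Let the assumptions {\bf (A1)}--{\bf (A2)} hold. For each integer $q$ with $1\le q\le\lceil\sqrt n\rceil$,
a deterministic method finds an $\eps$-solution with $O(n^2b/q^2)$ bits and $(nb)^{O(q)}$ oracle calls.
\end{theorem}
{\bf Proof.} If (\ref{eq:3.1}) fails, then $\eps^{-2}\le(nb)^{2q}$ and Lemma \ref{lm:2.1} applies. Otherwise
we use (NAM). Relations (\ref{eq:4.1}) hold at Step 0. We examine the three outcomes of Step 2.

\textit{Case 1: A far point is reported.} Then $z+y'\in D$, and $\tau N(y')\ge\tau\rho/6\ge4$ by
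(\ref{eq:4.3}). By Lemma \ref{lm:2.2}, the volume of $S(z)$ is at least doubled. This set contains $B(0,\eps)$ at
Step 1 and always lies in $B(0,28)$. So at most $n(b+5)$ centering steps occur in a row. Each of them
increases $F(z)$ by at most $8\tau$, and $F(u)\le1$. Hence the condition $F(z)\le2$ is maintained.

\textit{Case 2: A better point is reported.} Then $F(z+y')\le1/2$, and (\ref{eq:4.1}) is preserved.

\textit{Case 3: There is no report.} By Lemma \ref{lm:3.1}, a convex combination of the functions
(\ref{eq:4.4}) has a negligible slope and is at least $1/(384\rho)$ at the origin. So one of these functions
is positive at the point $v^*=(31/32)(x^*-z)$, whose norm is at most $29$. This means that
$(31/32)L(x^*)>1/8$. Hence $F(x^*)>1/8$, and (\ref{eq:4.1}) is preserved.

Therefore the output is an $\eps$-solution, and Step 2 is performed $O(nb^2)$ times. The points $z$ and $u$
change by the vectors $\tau y'$ and $y'$, which lie on one fixed grid of mesh $2^{-O(b)}/n$. So they are stored
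exactly in $O(nb)$ bits. A source keeps one answer, rounded to $O(b)$ digits, and this error is included in
that of the running sums. The estimates now follow from Lemmas \ref{lm:3.1} and \ref{lm:3.2}. \QED

\section{The Lower Bound} \label{sc:5}

We now show that the exponent in Theorem \ref{thm:4.1} is optimal up to a logarithmic factor.

\begin{theorem} \label{thm:5.1}
There is a constant $c>0$ with the following property. If an integer $q$ satisfies
\begin{equation}\label{eq:5.1}
 \log n\le q\le c\,\min\left\{\sqrt n,\ \frac b{\log(n/\eta)},\ n\sqrt{\frac bM}\right\},
\end{equation}
then no randomized method with $M$ bits solves the problem in $4^q$ oracle calls.
\end{theorem}

The proof follows the construction and three lemmas. The symbols of Sections \ref{sc:3} and \ref{sc:4} are no longer
needed, and we set
$$
 T=4^q,\quad P=5q,\quad k=\left\lfloor\frac n{3000q}\right\rfloor,\quad H=\eps^{-1/P},\quad
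 \delta=\frac{\eta^2}{64},\quad \Lambda=\log\frac n\eta .
$$
For small $c$, (\ref{eq:5.1}) gives $q\le k$, $k\ge n/(6000q)$ and $H\ge(n/\delta)^2$. Moreover,
\begin{equation}\label{eq:5.2}
 \log H\ge\Lambda/(5c),\qquad qk^2\log H=k^2b/5=\Omega(M/c^2).
\end{equation}

{\bf The function.} Let $A_1,\dots,A_P$ be independent standard Gaussian matrices of size
$6k\times(n+1)$. We call their indices {\em layers}. For $x\in\R^n$ write $\bar x=(x,1)$, and set
$$
 f(x)=\max_{1\le j\le P}w_j\|A_j\bar x\|,\qquad w_j=H^{1-j}/n .
$$
Let $\mathcal G$ be the event that $\|A_j\|\le n$ for all $j$ and that $f(x^*)=0$ for some
$x^*\in B(0,1/2)$. On $\mathcal G$, assumption {\bf (A1)} holds and $f^*=0$.

We have ${\rm Pr}(\mathcal G)\ge0.93$. Indeed, the matrices have at most $n/100$ rows in total. The sum of
squares of their entries has mean at most $n^2/50$, so it exceeds $n^2$ with probability at most $0.02$. The
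squared norm $s$ of the projection of $e_{n+1}$ onto the span of the rows has mean at most $0.01$, so $s\le1/5$
with probability at least $0.95$. The projection of $e_{n+1}$ onto the common kernel is then $(1-s)(x^*,1)$,
where $\|x^*\|^2=s/(1-s)\le1/4$.

\medskip
{\bf The oracle.} Fix a $\delta$-net of the unit sphere of $\R^{6k}$ with at most $(3/\delta)^{6k}$ points.
Each layer has a list of net points, which is empty at the start.

{\em Step 1:} Given $x$, do the following for $j=1,\dots,P$ in turn. Let $z^j=w_jA_j\bar x$, and let $v_j$ be
the norm of the projection of $z^j$ onto the span of list $j$. If
\begin{equation}\label{eq:5.3}
 (1-\eta)\|z^j\|>\max\{v_1,\dots,v_j\},
\end{equation}
append to list $j$ the net point nearest to $z^j/\|z^j\|$, and recalculate $v_j$.
({\em an event of layer} $j$)

{\em Step 2:} Take the first $j$ with the largest $v_j$. Let $u$ be the unit vector along the projection of
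$z^j$, or $u=0$ if $v_j=0$. Return $\ell(y)=w_j\langle u,A_j\bar y\rangle$.

{\em Step 3:} Empty each list that has $k$ members.
\medskip

After an event, $v_j\ge(1-\delta)\|z^j\|$. So, once layer $j$ has been processed, we always have
\begin{equation}\label{eq:5.4}
 (1-\eta)\|z^j\|\le\max\{v_1,\dots,v_j\}.
\end{equation}
Hence $\ell\le f$ and $\ell(x)=\max_jv_j\ge(1-\eta)f(x)$, and {\bf (A2)} holds on $\mathcal G$.

Fix a deterministic method with $M$ bits, and let $x^1,\dots,x^T$ be its queries. We say that a sequence of
queries is {\em $(i,g)$-orthogonal} if the corresponding vectors $\bar x$ have positive heights $d$ and satisfy
$\|A_i\bar x\|\le H^{-g/2}d$.

\begin{lemma} \label{lm:5.1}
Suppose that $\mathcal G$ holds. Among the queries of any $r\le k$ successive events of layer $j$, there are
$\lceil r/4\rceil$ which are $(i,j-i)$-orthogonal for each $i<j$.
\end{lemma}
{\bf Proof.} At least $r/2$ of these events occur with no emptying of the list between them. By (\ref{eq:5.3}),
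each appended point is at distance at least $\eta-\delta\ge\eta/2$ from the span of the list. By Lemma
\ref{lm:2.4}, there are $\lceil r/4\rceil$ events for which the vectors $A_j\bar x/\|A_j\bar x\|$ have heights
greater than $\delta$. As $\|A_j\|\le n$, the heights of the vectors $\bar x$ satisfy
$d\ge\delta\|A_j\bar x\|/n>0$. By (\ref{eq:5.3}) and (\ref{eq:5.4}), $\|z^i\|<\|z^j\|$ at each event of layer $j$.
Thus
$$
 \|A_i\bar x\|\le H^{i-j}\|A_j\bar x\|\le H^{i-j}(n/\delta)\,d\le H^{-(j-i)/2}d .
$$
\QED

A {\em pattern} consists of a time $t$, a state of the method and lists of the oracle, and a set $I$ of
layers. For each $i\in I$ it also specifies a time $t_i\in[t,T]$, at most $2k$ events of layer $i$ in $[t,t_i]$
(their times and net points), an integer $g_i\in[1,P]$, and $s_i$ marked times in $[t,t_i]$. The process
{\em fits} the pattern if the state and the lists before query $t$ are the given ones and, for each $i\in I$, the
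events of layer $i$ in $[t,t_i]$ are exactly the given ones and the marked queries are $(i,g_i)$-orthogonal.

\begin{lemma} \label{lm:5.2}
The process fits a fixed pattern with probability at most $\prod_{i\in I}H^{-3kg_is_i/2}$.
\end{lemma}
{\bf Proof.} Define a {\em replay}. It starts at time $t$ from the given state and lists and follows the
method and the oracle, with one exception. For $i\in I$, up to time $t_i$, the test (\ref{eq:5.3}) is not
performed, and the events of layer $i$ are copied from the pattern. The replay is defined for all matrices.
If the process fits the pattern, it coincides with the replay from time $t$ on.

For $i\in I$, the given list and the given events involve at most $3k$ net points. Fix a subspace $Y_i$ of
dimension $3k$ containing them. Let $G_i$ be the component of $A_i$ in $Y_i^{\perp}$, written in an orthonormal
basis. The $G_i$ are standard Gaussian matrices with $3k$ rows. They are independent of each other, of the
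components in the $Y_i$, and of the layers outside $I$. Up to time $t_i$ the replay uses only the component of $A_i$
in $Y_i$, so it does not depend on $G_i$.

Let $\mathcal E_i$ be the event that the queries of the replay marked for $i$ have positive heights $d$ and satisfy
$\|G_i\bar x\|\le H^{-g_i/2}d$. Fitting implies all the $\mathcal E_i$. Condition on everything except the $G_i$,
and then reveal the $G_i$ in order of increasing $t_i$. Just before $G_i$ is revealed, its marked queries and all the
earlier events $\mathcal E_{i'}$ are determined. By Lemma \ref{lm:2.3}, the conditional probability of
$\mathcal E_i$ is at most $H^{-3kg_is_i/2}$. It remains to multiply these bounds. \QED

We call layer $i$ {\em idle at time} $t$ if, for some $j>i$ and $t'\in[t,T]$, the interval $[t,t']$ contains at
least $k/(4(j-i))$ events of layer $j$ and at most $2k$ events of layer $i$. Informally, the method then finds vectors
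orthogonal to the rows of $A_i$ from its own storage.

\begin{lemma} \label{lm:5.3}
With probability at least $7/8$, either $\mathcal G$ fails or the following assertions hold for all $t\le T$.

(i) If $f(x^t)\le\eps$, then $[1,t]$ contains an event of layer $P$.

(ii) If $[1,t]$ contains at least $r$ events of a layer $j\ge2$, where $1\le r\le k$, then it contains at least $2r$
events of layer $j-1$.

(iii) Fewer than $q$ layers are idle at time $t$.
\end{lemma}
{\bf Proof.} Since $q\le k$, a time, a layer, or a net point can be written with $O(k\Lambda)$ bits. Suppose that
$\mathcal G$ holds.

If (ii) fails for some $r$, then by Lemma \ref{lm:5.1} the process fits a pattern that starts at time $1$ and has
$I=\{j-1\}$, $g_{j-1}=1$, fewer than $2r$ events and $\lceil r/4\rceil$ marks. If (i) fails, then
$\|A_P\bar x^t\|\le\eps/w_P=n/H\le H^{-1/2}\|\bar x^t\|$, and the process fits a pattern of the same form with $I=\{P\}$
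and $r=1$. The state and the lists at time $1$ are known, so there are $2^{O(rk\Lambda)}$ such patterns. Each is
fitted with probability at most $H^{-3kr/8}$. By (\ref{eq:5.2}), the sum over all patterns and all $r$ is at most $1/16$
if $c$ is small.

If (iii) fails, let $I$ consist of $q$ layers that are idle at time $t$. For each $i\in I$, take $j$ and $t_i=t'$ from the
definition, and apply Lemma \ref{lm:5.1} with $g_i=j-i$ and $r=\lceil k/(4g_i)\rceil$. The process then fits a pattern with
$g_is_i\ge k/16$ and $s_i\le k$. Each such pattern is fitted with probability at most $H^{-3qk^2/32}$. There are
$2^{M+O(qk^2\Lambda)}$ of them; note that the state of the method is counted only once. By (\ref{eq:5.2}), the total
probability is again at most $1/16$ if $c$ is small. \QED

\noindent {\bf Proof of Theorem \ref{thm:5.1}.} Suppose that assertions (i)--(iii) hold and $f(x^t)\le\eps$ for some
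$t\le T$. We derive a contradiction. By (i) and $q$ applications of (ii), the interval $[1,T]$ contains at least
$\min\{2^q,2k\}\ge k$ events of layer $4q$.

We construct a binary tree. A node is a layer $j$ together with a time interval that contains at least $k$ events of this
layer. The root is layer $4q$ with $[1,T]$. Take a node whose interval starts at $t_0$. For $s\ge1$, let $\tau_s$ be the time
of event number $\lceil k/2+k/(2s)\rceil$ of layer $j$ in this interval. Let $s$ be the least number in $\{1,\dots,j-1\}$ such
that $[t_0,\tau_s]$ contains at least $2k$ events of layer $j-s$. Split $[t_0,\tau_s]$ into two disjoint intervals with at least
$k$ such events in each. These intervals, with layer $j-s$, are the children. If there is no such number, the node is a leaf, and we
set $s=j$.

In both cases, take $1\le r\le s/2$. The interval $[t_0,\tau_r]$ contains fewer than $2k$ events of layer $j-r$, and
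$[\tau_s,\tau_r]$ contains at least $k/(2r)-k/(2s)\ge k/(4r)$ events of layer $j$. Therefore the $\lfloor s/2\rfloor$ layers
$j-r$ are idle at every time in $[t_0,\tau_s]$.

Take a leaf at depth $d$, and let $s_0,\dots,s_d$ be the values of $s$ on the path from the root to it. Their sum is $4q$. The
starting time of the leaf belongs to the interval $[t_0,\tau_s]$ of each node on the path, and different nodes give different idle
layers. By (iii),
$$
 q-1\ge\sum_{i=0}^d\lfloor s_i/2\rfloor\ge(4q-d-1)/2,
$$
so $d\ge2q+1$. Thus the tree has more than $T$ leaves. Their intervals are non-empty disjoint subsets of $\{1,\dots,T\}$, which
is a contradiction.

So, conditionally on $\mathcal G$, a deterministic method makes some query with $f(x^t)\le\eps$ with probability at most
$(1/8)/0.93<1/2$. The same is true for a randomized method after averaging over its random choices. Hence there are fixed
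matrices in $\mathcal G$ for which it succeeds with probability less than $1/2$. \QED

Combining Theorems \ref{thm:4.1} and \ref{thm:5.1} with Lemma \ref{lm:2.1}, we obtain the result announced in the
introduction.

\begin{corollary} \label{cor:5.1}
There is a constant $C_0$ with the following property. Let $1/n\le\eta\le1/2$ and $C_0nb\le M\le n^2b$. Then the upper bound in
(\ref{eq:1.2}) is attained by a deterministic method, and the lower bound holds for all randomized methods provided that
$q^*\ge C_0\log n$. In particular, if $M=\lceil C_0nb\rceil$ and $\sqrt n\log n\le b\le n^{O(1)}$, then for large $n$
$$
 2^{\Omega(\sqrt n)}\le T(M)\le2^{O(\sqrt n\log n)} .
$$
\end{corollary}
{\bf Proof.} For the upper bound, use either Lemma \ref{lm:2.1}, where $\eps^{-2}=n^{2b/\log n}$, or Theorem \ref{thm:4.1} with
$q=\lceil n\sqrt{C_0b/M}\rceil$. For the lower bound, apply Theorem \ref{thm:5.1} with $q=\lfloor cq^*/2\rfloor$. \QED

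\begin{corollary} \label{cor:5.2}
Let (\ref{eq:5.1}) hold with $\eta=1/2$. Consider the problem of finding a point of a convex set $Q\subseteq B(0,1)$ that contains a
ball of radius $\eps/2$, given a separation oracle which may depend on the previous queries. No randomized method with $M$ bits
solves it with probability at least $1/2$ in $4^q$ calls.
\end{corollary}
{\bf Proof.} In the above construction take $Q=B(x^*,\eps/2)$, so that $\ell\le f\le\eps/2$ on $Q$. As long as $f(x^t)>\eps$, we
have $\ell(x^t)>\eps/2$, and the slope of $\ell$ separates $x^t$ from $Q$. From the first query with $f(x^t)\le\eps$ on, use any
valid answers. The proof of Theorem \ref{thm:5.1} shows that, for suitable matrices, such a query occurs with probability less than
$1/2$. \QED

Conjugate subgradient methods, including that of \cite{Kon19}, keep a bounded number of vectors. When they are run with $O(b)$
digits, Theorem \ref{thm:5.1} applies to them under any rules for step-sizes, averaging and restarts. Hence, with inexact
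subgradients, an estimate polynomial in $n$ and $b$ for such methods requires additional properties of the goal function.

\end{document}
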